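# DEFERRED UPDATES AND THE BIT COMPLEXITY OF SPARSE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized path following algorithm for a linear program in standard form with $n$ variables, at most $n$ equations and at most $z$ nonzero coefficients, where $z\ge n$. Suppose that the data are integers bounded by $2^L$ and that some optimal solution is bounded by $2^L$, where $L\ge\log_2n$. The algorithm finds a nonnegative point whose infeasibility and excess cost are at most $2^{-L}$ in an expected $\tilde O((nz+n^{2.126})L^2)$ bit operations. For $z\le n^{5/4-\delta}$ with fixed $\delta>0$, the exponent of $n$ is below $9/4$, the best known exponent for matrix multiplication. The scaling matrix is kept fixed for $O(\sqrt n)$ iterations, and its dense inverse normal matrix is replaced by $O(\sqrt n)$ integer vectors.

## 1. Introduction

Karmarkar [7] lowered the cost of an interior point method by using an approximation $\tilde D$ of the scaling matrix $D$ such that

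$$1/\rho\le \tilde D_{ii}/D_{ii}\le\rho. \tag{1.1}$$

Each entry that leaves this box costs one rank one update. Mehrotra [12] showed that (1.1) need not be enforced, since updates can wait until progress stalls and can then be made one at a time. His bound is still $O(nL)$ updates of a dense inverse, or $O(n^3L)$ arithmetic operations. Anstreicher [1] saved a factor $\ln n$ by using an outdated inverse as a preconditioner.

Cohen, Lee and Song [3] made the updates in batches with fast matrix multiplication, and this line of work has reached $n^{\omega+o(1)}$ operations per bit of accuracy [17]. Here $\omega$ is the matrix multiplication exponent, and $\omega\le9/4$ by [14]. Ghadiri, Peng and Vempala [6] showed that methods of the type in [3] can be run on $\tilde O(L)$-bit numbers, where their $L$ also bounds the logarithms of certain condition numbers. The resulting number of bit operations is quadratic in $L$.

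These bounds do not improve for a sparse constraint matrix, because the inverse is dense. The sparse algorithm in [6] is faster than matrix multiplication only if $\omega>2.5$. More is known for a single linear system. Following Peng and Vempala [15], who first went below matrix multiplication time, Kelner [8] solved a system with $z$ nonzero entries in $\tilde O(nz)$ bit operations when the entries, the condition number and the inverse accuracy are polynomially bounded. Calling such a solver at each of $\sqrt n$ Newton steps costs $n^{1.5}z\ge n^{2.5}$.

We show that a linear program can be solved to accuracy $2^{-L}$ in an expected $\tilde O((nz+n^{2.126})L^2)$ bit operations, provided that its integer data and one of its optimal solutions are bounded by $2^L$. Nothing is assumed about the sparsity pattern, the rank, the condition number or interior points. For $z\ge n^{1.126}$ the dependence on $n$ and $z$ is the same as in Kelner's bound for one linear system. When the number of equations is proportional to $n$, we know of no earlier bit complexity bound below matrix multiplication time for general sparse linear programs.

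The proof has two parts. Section 3 shows that updates can be deferred so far that halving the barrier parameter takes $O(\log n)$ scaling matrices, each used for $O(\sqrt n)$ linear systems. The iteration is a Peaceman–Rachford splitting [11] with a ratio test added. Splitting was applied to barrier problems in [10], and a constant factor decrease of the barrier parameter is also reduced to a fixed point problem in [17].

Section 4 contains the main new tool. After preprocessing that costs about as much as one call to Kelner's solver, each right hand side takes $\tilde O((z\sqrt n+n^{1.626})L)$ bit operations. It uses Dixon's $p$-adic lifting [4] and Kelner's idea of perturbing the matrix so that its inverse modulo $p$ is trivial. Residues of a lifting are also exploited by Storjohann [18]. The baby step, giant step organization follows Brent and Kung [2], and an implicit sparse inverse over finite fields appears in Eberly et al. [5].

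**Notation:** $e$ is the vector of ones, and $D$ is the diagonal matrix of a vector $d$. The two norm is $\|\cdot\|$, and matrix norms are induced norms. Scalar functions and reciprocals act on vectors componentwise. $\tilde O$ hides factors polynomial in $\log n$ and $\log L$. Integer arithmetic is done in nearly linear time.

## 2. The Algorithm and its Complexity

Consider the linear program (P)

$$\text{minimize } c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0. \tag{2.1}$$

The matrix $A$ is $m\times n$ with $m\le n$, and has at most $z$ nonzero entries, where $z\ge n\ge2$. We are given an integer $L\ge\log_2n$ for which the following holds.

**Assumption A.** The entries of $A,b,c$ are integers of absolute value at most $2^L$, and (P) has an optimal solution $x^*$ with $\|x^*\|_\infty\le2^L$.

Thus $L$ may be as small as $O(\log n)$. We seek a vector $x$ with

$$x\ge0,\qquad \|Ax-b\|_1\le2^{-L},\qquad c^Tx\le c^Tx^*+2^{-L}. \tag{2.2}$$

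To obtain a starting point, put $W=2^{4L+2}$ and pass to

$$\begin{array}{rl}\text{minimize}&c^Tx+We^T(u+v)\\ \text{s.t.}&Ax+u-v=b,\quad x+w=2^Le,\quad x,u,v,w\ge0.\end{array} \tag{2.3}$$

Its optimal value is at most $c^Tx^*$, and $|c^T(x-x^*)|\le2^{3L}$ on its feasible set. A feasible point within $2^{-L-1}$ of optimality therefore satisfies (2.2) with $2^{-L-1}$ in place of $2^{-L}$. It suffices to compute a nonnegative approximation of such a point to $O(L)$ bits.

Problem (2.3) is strictly feasible and has bounded level sets, so its central path exists. The central point with parameter $\mu$ satisfies, for some $y$,

$$\mu/u=We-y,\qquad \mu/v=We+y,\qquad \mu/x-\mu/w=c-A^Ty.$$

Hence $\|y\|_\infty<W$, and an explicit $\Lambda=2^{O(L)}$ bounds both $\|u-v\|_\infty$ and $\|\mu/x-\mu/w\|_\infty$. From $1/u_i+1/v_i=2W/\mu$ and $x_i+w_i=2^L$ we get

$$\frac{\mu}{2W}\le u_i,v_i\le\frac{\mu}{W}+\Lambda,\qquad \Big(2^{1-L}+\frac{\Lambda}{\mu}\Big)^{-1}\le x_i,w_i\le2^L.$$

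For $\mu\ge\Lambda W$ these variables are within a factor 2 of $\mu/W$ and $2^{L-1}$ respectively.

From now on $A,b,c,m,n$ describe (2.3) written in the form (2.1), and $x(\mu)$ is its central point. This changes $n$ and $z$ by constant factors. We have the following properties.

* (i) The data have $O(L)$ bits, and $A$ contains an identity matrix of order $m$.
* (ii) If $|\log\mu|=O(L)$, then $|\log x_i(\mu)|=O(L)$ for all $i$.
* (iii) We know $\mu^0=2^{O(L)}$ and a vector $d^0$ that is componentwise within a factor 2 of $x(\mu^0)$. All these numbers are powers of two.

The algorithm maintains a positive estimate $d$ of $x(\mu)$, which need not be feasible. In place of (1.1) we use the convex function

$$E_\mu(d)=\sum_{i=1}^n\Big(\frac{d_i}{x_i(\mu)}+\frac{x_i(\mu)}{d_i}-2\Big). \tag{2.4}$$

We allow $E_\mu(d)$ to reach $4n$, so an entry of $d$ may be wrong by a factor of order $n$. For given $d$ and $\mu$ let

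$$\begin{aligned}\bar P&=DA^T(AD^2A^T)^{-1}AD,& U&=I-2\bar P,\\ x_0&=DA^T(AD^2A^T)^{-1}b,& g&=2x_0-2(I-\bar P)Dc/\mu.\end{aligned}$$

The matrix $U$ is symmetric and orthogonal. Let $f(t)=\sqrt{t^2+4}$ and $h(t)=(t+f(t))/2$, so that $h-1/h=t$ and $h+1/h=f$. Lemma 3.2 shows that $x(\mu)=Dh(\zeta^*)$ for a solution $\zeta^*$ of

$$\zeta=Uf(\zeta)+g. \tag{2.5}$$

Fix a power of two $\sigma\in(n^{-c_1}/2,\,n^{-c_1}]$, where $c_1$ is a sufficiently large constant. Let $K$ be a set of indices and $J$ its complement. We call $(\eta,\eta')$ a *trial pair* for $\zeta$ and $K$ if

$$\eta_J=\zeta_J,\qquad\eta'_K=\eta_K,\qquad\|\tilde Uf(\eta)+g-\eta'\|\le\sigma \tag{2.6}$$

for some matrix $\tilde U$ with $\|\tilde U\|\le1$ and $\|\tilde U-U\|\le3\sigma$. Up to rounding, a trial pair solves the equations of (2.5) indexed by $K$ and makes one fixed point step in the others.

**Algorithm 2.1:**

**Input:** $A,b,c$. Set $\mu:=\mu^0$, $d:=d^0$ and $\tau:=9+\lceil\sqrt n\rceil$.

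**Repeat:**

1. Perform the following *round* $\lceil\log_2(32n)\rceil$ times.
   * Preprocess $AD^2A^T$ as in Theorem 4.1. Set $\zeta:=0$ and $K:=\emptyset$.
   * Iterate (a) to (c) until $4\tau$ vectors have been recorded in this round.
     * (a) Compute a trial pair $(\eta,\eta')$.
     * (b) Find the largest $\alpha\in[0,1]$ with $\|\zeta_J+\alpha(\eta'_J-\zeta_J)\|_\infty\le\tau$. Replace $\zeta_J$ by this vector, rounded toward zero to multiples of $\sigma$.
     * (c) If $\alpha=1$, record $h(\eta)$. Otherwise move to $K$ one index $i\in J$ with $|\zeta_i|=\tau$.
   * Replace $d$ by $D$ times the average of the recorded vectors. Keep $O(\log n)$ significant bits, with relative error at most $\sigma$.
2. If $\mu\le2^{-L-2}/n$, output $\bar x=D(e-\bar Pe+x_0)$ to $O(L)$ bits and stop. Otherwise set $\mu:=\mu/2$.

**End**

An iteration falls into one of two cases. **Case I:** The full step passes the ratio test, and no update is made. **Case II:** Some variable blocks the step, and its equation is solved implicitly for the rest of the round. This plays the role of a deferred rank one update. It adds one row and column to the small matrix $U_{KK}$ and leaves $AD^2A^T$ unchanged.

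**Theorem 2.1.** *Under Assumption A, Algorithm 2.1 always yields a vector satisfying (2.2). It uses an expected*

$$\tilde O\big((nz+n^{2.126})L^2\big)$$

*bit operations and $\tilde O((z+n^{3/2})L)$ bits of memory.*

**Proof:** We claim that $E_\mu(d)\le4n$ whenever Step 1 begins. Initially this follows from (iii). If it holds, Theorem 3.1 gives $E_\mu(d)\le1/8$ after Step 1. Then $a=D^{-1}x(\mu)$ has all its entries in $[2/3,3/2]$.

Put $r_i=x_i(\mu/2)/x_i(\mu)$. The difference of two primal feasible points is orthogonal to the difference of two dual slack vectors. Applied to the two central points, this gives $\sum_i(2r_i+1/r_i)=3n$. Therefore

$$E_{\mu/2}(d)\le\tfrac32\sum_i(r_i+1/r_i)-2n\le4n,$$

which proves the claim.

At termination $A\bar x=b$ and $D^{-1}\bar x-a=(I-\bar P)(e-a)$. Moreover $\|e-a\|^2\le\frac32E_\mu(d)<1/4$. It follows that $0<\bar x\le2x(\mu)$. The duality gap between $\bar x$ and the central dual slack $\mu/x(\mu)$ is at most $2n\mu\le2^{-L-1}$, as required.

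There are $O(L\log n)$ rounds. In each of them $d$ is within a factor $4n+2$ of $x(\mu)$. By (i) and (ii) there is $j=O(L)$ such that $F=2^jAD$ is integral and $I\preceq FF^T\preceq2^{O(L)}I$. A product with $U$, or an evaluation of $g$ or $\bar x$, to $O(L)$ bits thus reduces to $O(1)$ systems with matrix $FF^T$. We solve them by Theorem 4.1, with $L$ increased by a constant factor.

We check the residual of every solution exactly, and repeat the preprocessing if the check fails. Since $FF^T\succeq I$, the error of an accepted solution is at most its residual. With probability at least $1/2$ a preprocessing is valid for all right hand sides. Hence a round needs at most two of them in expectation.

By Theorem 3.1 the expected cost of a round is

$$\tilde O(nzL)+O(\sqrt n)\cdot\tilde O\big((z\sqrt n+n^{1.626})L\big)+\tilde O(n^2).$$

This gives the time bound. Apart from the memory used in Theorem 4.1, we store the data, $O(\sqrt n)$ vectors and $O(1)$ matrices of order $O(\sqrt n)$. □

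The term $n^{2.126}$ comes from products of a $\sqrt n\times n$ matrix with an $n\times\sqrt n$ matrix. Cutting them into square blocks gives $n^{1+\omega/2+o(1)}$ instead, which is below $n^\omega$ whenever $\omega>2$. With ordinary matrix multiplication throughout, the same proof gives $\tilde O((nz+n^{2.5})L^2)$ bit operations. We do not know whether the second term in Theorem 2.1 can be removed.

## 3. Analysis of a Round

Throughout this section $d$ and $\mu$ have the values they had at the start of the round. We write

$$a^*=D^{-1}x(\mu),\qquad\zeta^*=a^*-1/a^*,\qquad\varepsilon(\eta)=E_\mu(Dh(\eta)).$$

**Theorem 3.1.** *Suppose that $E_\mu(d)\le E$, where $1/8\le E\le4n$. Then $|K|\le24\sqrt n$ throughout the round, and the new estimate $d^+$ satisfies $E_\mu(d^+)\le E/2$. Besides preprocessing, the round needs $g$ and $O(\sqrt n)$ products of $U$ with vectors of $O(\log n)$-bit numbers, all to accuracy $n^{-O(1)}$, and $\tilde O(n^2+nL)$ further bit operations.*

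The proof uses three lemmas.

**Lemma 3.2.** *The vector $\zeta^*$ solves (2.5), and $\|\zeta^*\|\le\|f(\zeta^*)\|\le6n$. For every $\eta$,*

$$\|f(\eta)-f(\zeta^*)\|^2=\|\eta-\zeta^*\|^2-4\varepsilon(\eta), \tag{3.1}$$

$$\|f(\eta)-f(\zeta^*)\|\le6n(\varepsilon(\eta)+1), \tag{3.2}$$

$$2\eta^T\zeta^*\le2E\|\eta\|_\infty+\tfrac12\|\eta\|^2+8E. \tag{3.3}$$

**Proof:** Primal feasibility gives $\bar Pa^*=x_0$. Dual feasibility of $\mu/x(\mu)$ gives $(I-\bar P)(1/a^*)=(I-\bar P)Dc/\mu$. Hence $U(a^*+1/a^*)=a^*-1/a^*-g$, which is (2.5).

Let $E_i=a_i^*+1/a_i^*-2$, so that $E_i\ge0$ and $\sum_iE_i\le E$. Then

$$f(\zeta_i^*)=E_i+2,\qquad|\zeta_i^*|=\sqrt{E_i^2+4E_i}\le E_i+2\sqrt{E_i}.$$

The first relation gives $\|f(\zeta^*)\|\le E+2\sqrt n\le6n$. The second gives $2\eta^T\zeta^*\le2E\|\eta\|_\infty+4\sqrt E\,\|\eta\|$, which implies (3.3).

Let $a=h(\eta)$ and $\varepsilon_i=a_i/a_i^*+a_i^*/a_i-2$. We have

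$$(\eta_i-\zeta_i^*)^2-(f(\eta_i)-f(\zeta_i^*))^2=-4(a_i-a_i^*)(1/a_i-1/a_i^*)=4\varepsilon_i.$$

Summing gives (3.1). Finally, $0<f(\eta_i)\le f(\zeta_i^*)(\varepsilon_i+2)$, which gives (3.2). □

**Lemma 3.3.** *Every trial pair satisfies*

$$\|\eta'_J-\zeta_J^*\|^2\le\|\zeta_J-\zeta_J^*\|^2-3\varepsilon(\eta)+O(n^2\sigma).$$

**Proof:** By (2.5) and (2.6), the vector $\eta'-\zeta^*$ is within $\sigma$ of

$$\tilde U(f(\eta)-f(\zeta^*))+(\tilde U-U)f(\zeta^*).$$

Hence $\|\eta'-\zeta^*\|\le\|f(\eta)-f(\zeta^*)\|+\delta$, where $\delta=19n\sigma$. Squaring and using (3.1) and (3.2), we get

$$\|\eta'-\zeta^*\|^2\le\|\eta-\zeta^*\|^2-4\varepsilon(\eta)+12n\delta(\varepsilon(\eta)+1)+\delta^2.$$

The components in $K$ cancel because $\eta'_K=\eta_K$. The choice of $\sigma$ ensures $12n\delta\le1$. □

**Lemma 3.4.** *Let $\|\zeta\|_\infty\le\tau$ and $k=|K|=O(\sqrt n)$. Given $g$ and $U_{KK}$ to accuracy $n^{-O(1)}$, a trial pair with $O(\log n)$-bit entries can be found with two products with $U$ and $\tilde O(n^{3/2})$ further bit operations.*

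**Proof:** Choose a symmetric $B$ with $O(\log n)$-bit entries and $\|B-(1-2\sigma)U_{KK}\|\le\sigma$. Obtain $\tilde U$ from $(1-2\sigma)U$ by replacing its $K\times K$ block with $B$. Then $\|\tilde U\|\le1-\sigma$ and $\|\tilde U-U\|\le3\sigma$.

One product with $U$ gives an approximation $w$ of $\tilde U_{KJ}f(\zeta_J)+g_K$, and $\|w\|=O(n)$. Once we have solved

$$\eta_K=Bf(\eta_K)+w \tag{3.4}$$

to accuracy $n^{-O(1)}$, a second product gives $\eta'_J$. So assume $k\ge1$ and consider (3.4).

Put $a=h(\eta_K)$, $H=(I+B)^{-1}(I-B)$ and $\beta=(I+B)^{-1}w$. The matrix $H$ is symmetric with eigenvalues in $[\sigma/2,2/\sigma]$, and (3.4) reads $Ha-\beta=1/a$. Thus $a$ minimizes $\Phi_{1,0}$, where

$$\Phi_{\lambda,\theta}(a)=\lambda\big(\tfrac12a^THa-\beta^Ta\big)+\theta e^Ta-\sum_i\ln a_i.$$

We use ordinary two phase path following. These functions are self-concordant. If the Newton decrement is at most $1/5$, then the point is componentwise within a factor 2 of the minimizer, and one Newton step reduces the decrement to at most $1/16$ [13]. Let $\|\cdot\|_*$ be the norm defined by the inverse Hessian. We keep the decrement at most $1/10$ before each change of the parameters.

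Choose $\lambda_0\in(0,1]$ with $1/\lambda_0=n^{O(1)}$ so small that $\lambda_0\beta^TH^{-1}\beta\le1$ and $\lambda_0\|He-\beta\|\le1/10$. We can then start from $a=e$, $\lambda=\lambda_0$, $\theta=1$.

In the first phase $\lambda=\lambda_0$. Put $X=(\lambda a^THa)^{1/2}$. Multiplying the gradient by $a$ gives

$$X^2-X-k\le(X+\sqrt k)/10,$$

so $X\le3\sqrt k$. Since $\|\lambda Ha\|_*\le X$, $\|\lambda\beta\|_*\le1$ and $\|1/a\|_*\le\sqrt k$, we get $\|\theta e\|_*\le6\sqrt k$. We may therefore multiply $\theta$ by $1-1/(60\sqrt k)$ before each Newton step. Once $\theta\|a\|\le1/10$, we set $\theta=0$.

In the second phase $\theta=0$, so $\|\lambda(Ha-\beta)\|_*\le\sqrt k+1/10$. We may multiply $\lambda$ by $1+1/(60\sqrt k)$ before each Newton step, stopping at $\lambda=1$. A further $O(\log n)$ steps give the required accuracy.

Every minimizer on this path satisfies $\lambda a^THa\le k+\lambda\beta^Ta$ and $1/a=\lambda(Ha-\beta)+\theta e$. Its entries therefore lie between $n^{-O(1)}$ and $n^{O(1)}$. So there are $O(\sqrt k\log n)$ steps, and all Hessians have eigenvalues in a range of the same kind.

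It follows that $O(\log n)$-bit arithmetic makes the errors smaller than any prescribed inverse power of $n$. The Newton–Schulz iteration inverts each matrix to this accuracy with $O(\log n)$ matrix products. Since $\omega<5/2$, the total cost is $\tilde O(k^3)=\tilde O(n^{3/2})$. □

**Proof of Theorem 3.1.** An iteration leaves $\zeta_K$ unchanged. By Lemma 3.3 and convexity of the squared norm, the new vector $\zeta^+$ satisfies

$$\|\zeta^+-\zeta^*\|^2\le\|\zeta-\zeta^*\|^2-3\alpha\varepsilon(\eta)+O(n^2\sigma).$$

The last term also covers the rounding in (b), because $\|\zeta^+-\zeta^*\|=O(n)$. There are at most $4\tau+n$ iterations, so these error terms add up to less than $1/8\le E$.

We sum from the starting value $\zeta=0$ and apply (3.3) with $\|\zeta\|_\infty\le\tau$. At every stage of the round this gives

$$\tfrac12\|\zeta\|^2+3\sum\alpha\,\varepsilon(\eta)\le(2\tau+9)E\le3\tau E, \tag{3.5}$$

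where the sum is over the iterations made so far.

Each $i\in K$ has $|\zeta_i|=\tau$. Hence $|K|\le6E/\tau\le24\sqrt n$, and there are $O(\sqrt n)$ iterations. Extending $U_{KK}$ takes one product with $U$, so the cost bound follows from Lemma 3.4.

By (3.5), the mean of $\varepsilon(\eta)$ over the $4\tau$ iterations with $\alpha=1$ is at most $E/4$. Convexity of $E_\mu$ gives the same bound for the new estimate before rounding. Rounding adds at most $2\sigma(E/4+2n)\le E/4$. □

## 4. Analysis of the Linear System Solver

**Theorem 4.1.** *Let $F$ be an integer $m\times n$ matrix with at most $z$ nonzero entries, where $m\le n\le z$. Suppose that $M=FF^T$ satisfies $I\preceq M\preceq2^LI$, where $L\ge\log_2n$. There are a randomized preprocessing procedure using $\tilde O(nzL)$ bit operations and a deterministic solution procedure using $\tilde O((z\sqrt n+n^{1.626})L)$ bit operations per right hand side, with the following property.*

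*With probability at least $1/2$ over the preprocessing, for all integer vectors $r$ with $\|r\|\le2^L$ simultaneously, the solution procedure returns $y$ with $\|My-r\|\le2^{-L}$. Both procedures use $\tilde O((z+n^{3/2})L)$ bits of memory.*

We replace $M$ by an integer matrix $C$ that is close to a multiple of $M$, and work in the finite group $G=\mathbb Z^m/C\mathbb Z^m$. Let $\hat r$ be a large multiple of $r$. If $\rho$ is a short vector in the same class as $\hat r$, then $C^{-1}(\hat r-\rho)$ is an integer vector close to $C^{-1}\hat r$, and lifting finds it quickly. A random perturbation makes $G$ nearly cyclic. This lets us describe the class of $\hat r$ by one number and assemble $\rho$ from $O(\sqrt n)$ stored vectors.

Let $\ell=c_2(L+\lceil\log_2n\rceil^2)$, $p=2^\ell$ and $Q=96n^2\ell$. Let $R$ be the least power of two with $R\ge128nQ^2$. For a sufficiently large integer constant $c_2$,

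$$p\ge2^{2L+6}nR,\qquad\ln p>8(1+\ln Q)\ln R. \tag{4.1}$$

Choose $\theta_2,\dots,\theta_{2m}$ and $u_2,\dots,u_m$ independently and uniformly from $\{0,\dots,R-1\}$. Let $Z$ be the Hankel matrix $(\theta_{i+j})$ with $u_k$ added in positions $(k-1,k)$ and $(k,k-1)$. Define

$$C=p^2M+pZ+I.$$

This matrix is symmetric, and $C\equiv I\pmod p$. Since $\|Z\|\le3nR$, (4.1) gives

$$\|C/p^2-M\|\le2^{-2L-4},\qquad C\succeq\tfrac12p^2I,\qquad\|C\|_\infty\le p^3. \tag{4.2}$$

A Hankel product is a convolution. Hence $C$ can be multiplied by a vector of $O(\ell)$-bit integers in $\tilde O(zL)$ bit operations.

Let $\Delta_k$ be the leading principal minor of $C$ of order $k$, with $\Delta_0=1$. Then $0<\Delta_k\le p^{3n}$ and $\Delta_k\equiv1\pmod p$. Put $\Delta=\Delta_m=|G|$ and $\gamma=\gcd(\Delta,\Delta_{m-1})$. Since $\Delta$ is odd, multiplication by $p$ is invertible on $G$.

**Lemma 4.2** (Dixon's lifting [4]). *Let $k=O(n)$, and let $w$ be an integer vector with $O(k\ell)$-bit entries. In $\tilde O(kzL)$ bit operations one can find integer vectors $y$ and $\rho$ with*

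$$w=Cy+p^k\rho,\qquad0\le y_i<p^k,\qquad\|\rho\|_\infty\le p^{-k}\|w\|_\infty+p^3.$$

**Proof:** Write $w=\sum_{j=0}^kp^jw^{(j)}$, where $w^{(j)}$ has entries in $[0,p)$ for $j<k$. Starting from $\rho^{(0)}=0$, compute for $j<k$

$$y^{(j)}=(\rho^{(j)}+w^{(j)})\bmod p,\qquad\rho^{(j+1)}=(\rho^{(j)}+w^{(j)}-Cy^{(j)})/p.$$

The division is exact because $C\equiv I\pmod p$, and the entries of $\rho^{(j)}$ remain $O(p^3)$. Take $y=\sum_{j<k}p^jy^{(j)}$ and $\rho=\rho^{(k)}+w^{(k)}$. The bound on $\rho$ follows from $\rho=(w-Cy)/p^k$ and (4.2). □

**Lemma 4.3.** *With probability at least $1/2$ we have $\gamma<p$.*

**Proof:** We treat large and small primes separately, as in the sieve of Ekedahl and Poonen [16].

*Primes $q>Q$.* Fix the $\theta_j$ and reveal $u_2,u_3,\dots$ in order. Suppose that no such prime divides both $\Delta_{k-1}$ and $\Delta_{k-2}$, which is true for $k=2$.

As a function of $u_k$, the minor $\Delta_k$ is a quadratic with leading coefficient $-p^2\Delta_{k-2}$. It therefore has at most two roots modulo any prime $q>Q$ that divides $\Delta_{k-1}$. Such a prime divides $\Delta_k$ with probability at most $2(1/q+1/R)\le4/Q$.

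There are at most $3n\ell$ such primes for each $k$. Hence the probability that $\gamma$ has a prime factor above $Q$ is at most $12n^2\ell/Q=1/8$.

*Odd primes $q\le Q$.* Now fix the $u_k$. Let $\nu=\nu(q)$ be the largest integer with $q^\nu\le R/(4n)$. For $1\le j\le\nu$, let $X_{q,j}$ be the number of elements of order $q^j$ in $G\cong C^{-1}\mathbb Z^m/\mathbb Z^m$. It equals the number of vectors $x$ modulo $q^j$ with $Cx\equiv0\pmod{q^j}$ and $x\not\equiv0\pmod q$.

For a fixed $x\not\equiv0\pmod q$, consider the linear map

$$\theta\mapsto\Big(\sum_{l}\theta_{i+l}x_l\Big)_{i=1}^m.$$

Let $l_0$ be the last index with $q\nmid x_{l_0}$. Modulo $q$, the columns belonging to $\theta_{1+l_0},\dots,\theta_{m+l_0}$ form an invertible triangular matrix. So the map is surjective modulo $q^j$.

If $\theta$ were uniform modulo $q^j$, the event $Cx\equiv0$ would therefore have probability $q^{-jm}$. The actual distribution exceeds the uniform one by a factor at most $(1+q^j/R)^{2m}<2$. Summing over $x$ gives $\mathbb E X_{q,j}\le2$.

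If $X_{q,\nu}>0$, then $X_{q,\nu}\ge q^\nu/2\ge R/(8nQ)$. By Markov's inequality, the probability that this happens for some $q\le Q$ is at most $16nQ^2/R\le1/8$. If it does not happen, the largest power of $q$ dividing $\Delta$ is $1+Y_q$, where $Y_q=\sum_{j\le\nu}X_{q,j}$.

In every case $Y_q=0$ or $Y_q\ge q-1$. Consequently $\ln(1+Y_q)\le Y_q\ln q/(q-1)$, and

$$\mathbb E\sum_q\ln(1+Y_q)\le\sum_q\frac{2\nu(q)\ln q}{q-1}\le2(1+\ln Q)\ln R.$$

By (4.1), the sum $\sum_q\ln(1+Y_q)$ reaches $\ln p$ with probability at most $1/4$.

The three exceptional events have total probability at most $1/2$. Outside them, $\gamma$ divides $\prod_q(1+Y_q)<p$. □

Let $t=\lceil\sqrt n\rceil$ and $s=7t$, and let $v_0$ be the $m$-th unit vector. Repeated use of Lemma 4.2 defines integer vectors $y_j$ and $v_j$ by

$$v_j=Cy_j+p^tv_{j+1},\qquad j=0,\dots,s-1. \tag{4.3}$$

They satisfy $\|y_j\|_\infty<p^t$ and $\|v_j\|_\infty\le2p^3$, and

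$$C^{-1}v_0=\sum_{j<s}p^{jt}y_j+p^{st}C^{-1}v_s. \tag{4.4}$$

The matrix $V=(v_0,\dots,v_s)$ is what we store in place of an inverse.

**Lemma 4.4.** *The matrices $V$ and $V^T$ can be multiplied by a vector of $O(t\ell)$-bit integers in $\tilde O(n^{1.626}L)$ bit operations, with $\tilde O(n^{3/2}L)$ bits of memory.*

**Proof:** Split the vector into $O(t)$ vectors of base $p$ digits, and use them as the columns of a matrix. We then need one product of matrices with $O(\ell)$-bit entries. Its three dimensions are $O(\sqrt n)$, $O(\sqrt n)$ and $m$, in some order.

Le Gall and Urrutia [9] show, over any field, that the exponent of multiplying an $N\times N^2$ matrix by an $N^2\times N$ matrix is less than $3.252$. This exponent does not change when the dimensions are permuted. So a fixed bilinear algorithm over $\mathbb Q$, applied recursively, uses $O(n^{1.626})$ operations.

The recursion has depth $O(\log n)$, so all numbers have $O(\ell)$ bits after denominators are cleared. Evaluating it depth first gives the memory bound. Recombining the digits costs $\tilde O(n^{3/2}L)$. □

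**Lemma 4.5.** *Given $V$, $\Delta$ and an integer vector $r$ with $\|r\|\le2^L$, the integer $\chi(r)=\Delta\,r^TC^{-1}v_0$ can be computed in $\tilde O((z\sqrt n+n^{1.626})L)$ bit operations.*

**Proof:** Use Lemma 4.2 to find $\xi$ with $C\xi\equiv r\pmod{p^{t+1}}$, and Lemma 4.4 to compute $V^T\xi$. By (4.3) and the symmetry of $C$,

$$y_j^Tr\equiv(v_j-p^tv_{j+1})^T\xi\pmod{p^{t+1}}.$$

Since $|y_j^Tr|\le p^t\|r\|_1<p^{t+1}/2$, this determines every $y_j^Tr$ without access to the vectors $y_j$. The matrix $\Delta C^{-1}$ is integral, so (4.4) gives

$$\chi(r)\equiv\Delta\sum_{j<s}p^{jt}\,y_j^Tr\pmod{p^{st}}.$$

Since $|\chi(r)|\le\Delta\|r\|<p^{st}/2$, this determines $\chi(r)$. □

**Proof of Theorem 4.1.** The preprocessing draws $Z$ and runs (4.3), keeping only $V$ and the last entry of each $y_j$. This costs $\tilde O(stzL)=\tilde O(nzL)$.

By (4.4) we then know $(C^{-1})_{mm}=\Delta_{m-1}/\Delta$ modulo $p^{st}>2p^{6n}$. Its numerator and denominator are at most $p^{3n}$. Rational reconstruction [19] therefore recovers it in lowest terms, say $N'/N$, in $\tilde O(nL)$ bit operations.

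Assume from now on that $\gamma<p$, which has probability at least $1/2$ by Lemma 4.3. Since $\gamma N=\Delta\equiv1\pmod p$, we obtain $\gamma$ as the inverse of $N$ modulo $p$, and hence also $\Delta$. If the assumption fails, the computed values may be wrong, but the time and memory bounds still hold.

Write $w\sim w'$ if $w-w'\in C\mathbb Z^m$. Given $r$, we proceed in three steps.

*Step 1: the class of $r$.* The function $\chi$ induces a homomorphism $G\to\mathbb Z/\Delta\mathbb Z$. Its image contains $\chi(v_0)=\gamma N'$, which has order $N$. So the order of its kernel divides $\gamma$.

Compute $\chi(r)$ by Lemma 4.5, and solve $\kappa N'\equiv\chi(r)\pmod N$ for $\kappa$. Then $\gamma r-\kappa v_0$ lies in the kernel, and so $\gamma^2r\sim\gamma\kappa v_0$. Therefore

$$\hat r:=\gamma^2p^5r\ \sim\ \gamma\kappa p^5v_0. \tag{4.5}$$

*Step 2: a short vector in the class of $\hat r$.* Expand

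$$\gamma\kappa p^{5+st}\bmod\Delta=\sum_{j<s}\kappa_jp^{(s-1-j)t},\qquad0\le\kappa_j<p^t,$$

and compute $w=\sum_{j<s}\kappa_jv_j$ by Lemma 4.4. From (4.3) we have $p^{jt}v_j\sim v_0$. Together with (4.5) this gives $p^{(s-1)t}w\sim p^{st}\hat r$, and hence $w\sim p^t\hat r$.

Apply Lemma 4.2 to $w$ with $k=t$. The remainder $\rho$ satisfies $p^t\rho\sim w$, so $\rho\sim\hat r$. Since $\|w\|_\infty\le2sp^{t+3}$, we have $\|\rho\|_\infty\le(2s+1)p^3$, and thus $\|\rho\|\le p^4$.

*Step 3: the solution.* The vector $x=C^{-1}(\hat r-\rho)$ is integral, and $\|x\|<p^6/2$ by (4.1) and (4.2). Lemma 4.2 with $k=6$ gives $x$ modulo $p^6$, and hence gives $x$ exactly.

Return $y=x/(\gamma^2p^3)$. Then

$$(C/p^2)\,y=r-\rho/(\gamma^2p^5),$$

so $\|y\|\le2^{L+2}$. By (4.2),

$$\|My-r\|\le2^{-2L-4}\,2^{L+2}+1/p\le2^{-L}.$$

The three steps use $O(t)$ products with $C$, two products from Lemma 4.4, and $\tilde O(nL)$ bit operations for arithmetic on long integers. The only random event they depend on is $\gamma<p$, which does not involve $r$. The stored objects are $F$, the parameters of $Z$, and $O(\sqrt n)$ vectors of $O(\ell)$-bit entries, which gives the memory bound. □
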